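# The price of misspecification in universal coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of a model class under logarithmic loss depends on what is assumed about the data. It is well understood when the data come from a member of the class, and when they form an arbitrary sequence. We study the setting usual in statistical learning, in which the data are i.i.d. from an arbitrary distribution. Feder and Polyanskiy showed that for the Gaussian location family this misspecified regret equals the well-specified one up to $o(1)$. How far that equality extends has remained open. We prove that it holds for every compact parametric family satisfying classical smoothness and moment conditions, and that it fails for nonparametric classes. For Sobolev ellipsoids we compute the limiting ratio of the two regrets, which always exceeds one and diverges at smoothness $1/4$. For log-densities of Hölder smoothness $s$ on $[0,1]^d$ we determine the misspecified regret up to constants for all $s$ and $d$. It is $n^{d/(2s+d)}$ for $s>d/4$, $n^{2/3}\log n$ for $s=d/4$, and $n^{(d-2s)/(d-s)}$ for $s<d/4$. In the last regime the three regrets have three different exponents. Dividing these rates by $n$ gives the minimax excess risk of misspecified density estimation.

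## 1 Introduction

Data compression, sequential prediction and model selection by description length rest on the same question: how much longer than the best code in a model class must a universal code be? There are two classical answers. If the $n$ observations are drawn from a member of the class, the answer is the minimax redundancy, or capacity, $C_n$. If they form an arbitrary sequence, it is the logarithm $S_n$ of the Shtarkov integral (Shtarkov, 1987).

Statistical learning usually makes an assumption between these two. The observations are i.i.d., but their distribution need not be related to the class. The corresponding minimax regret $F_n$ lies between $C_n$ and $S_n$. Criteria of this kind go back to Takeuchi and Barron (1998). Feder and Polyanskiy (2021), who call $F_n$ the PAC regret, proved that $F_n=C_n+o(1)$ for the Gaussian location family over a compact subset of $\mathbb R^d$, although $S_n$ is larger by $d/2$. They also showed that neither the standard Bayes mixture nor normalized maximum likelihood attains $F_n$.

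Their theorem leaves two questions. First, is misspecification free for every smooth parametric family, or is this a property of the Gaussian likelihood? Second, for large nonparametric classes $C_n$ and $S_n$ have different orders of growth. Which of them does $F_n$ follow? To our knowledge neither question has been answered. The sharp expansions of Takeuchi and Barron (2024) for general smooth families are at the level of $S_n$. Mourtada (2023) characterizes $C_n$ and $S_n$ up to constants in Gaussian location models, and Mourtada and Gaïffas (2022) bound the misspecified excess risk in several parametric models.

**Our contributions:** We answer the first question affirmatively, under conditions on the model alone (Theorem 1). The data distribution is unrestricted and need not have any moments.

For the second question, we show that $F_n$ in general follows neither quantity. For Gaussian means in a Sobolev ellipsoid, we find the exact limit of $F_n/C_n$, which is strictly larger than one (Theorem 2). For densities, we prove a regret bound for an arbitrary kernel that holds uniformly over all data distributions (Theorem 3). With matching lower bounds, it gives the following orders for Hölder classes (Theorem 4). The entries for $F_n$ with $s\le d/2$ are the new ones.

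| Smoothness | $C_n$ | $F_n$ | $S_n$ |
|---|---|---|---|
| $s>d/2$ | $n^{d/(2s+d)}$ | $n^{d/(2s+d)}$ | $n^{d/(2s+d)}$ |
| $d/4<s\le d/2$ | $n^{d/(2s+d)}$ | $n^{d/(2s+d)}$ | $\gtrsim n^{1-s/d}$ |
| $s=d/4$ | $n^{2/3}$ | $n^{2/3}\log n$ | $\gtrsim n^{3/4}$ |
| $s<d/4$ | $n^{d/(2s+d)}$ | $n^{(d-2s)/(d-s)}$ | $\gtrsim n^{1-s/d}$ |

Finally, we show that metric entropy does not determine $F_n$, so that these rates cannot be obtained from covering numbers alone (Proposition 5).

**Organization:** Section 2 gives definitions and background. Section 3 constructs our codes, and Section 4 states the main results and their consequences. Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Background on universal coding

### 2.1 Three notions of regret

Let $\mathcal F$ be a class of probability densities on a $\sigma$-finite measure space $\mathcal Y$, each defined at every point. For $\mathbf y=(y_1,\dots,y_n)$ write $f(\mathbf y)=\prod_t f(y_t)$. A *code* is a probability density $q$ on $\mathcal Y^n$, or equivalently a sequential predictor. For a distribution $P$ on $\mathcal Y$ set
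$$
\mathrm{Reg}(q;P,f)=\mathbb E_{\mathbf Y\sim P^n}\log\frac{f(\mathbf Y)}{q(\mathbf Y)},
$$
with value $+\infty$ if the positive part is not integrable. The three minimax regrets are
$$
C_n=\inf_q\sup_{f\in\mathcal F}\mathrm{Reg}(q;f,f),\qquad
F_n=\inf_q\sup_{P}\sup_{f\in\mathcal F}\mathrm{Reg}(q;P,f),\qquad
S_n=\log\int\sup_{f\in\mathcal F}f(\mathbf y)\,d\mathbf y ,
$$
where $P$ ranges over all distributions on $\mathcal Y$. They satisfy $C_n\le F_n\le S_n$.

We write $Ph=\int h\,dP$ and identify a density with its distribution. Constants in $\lesssim$ and $\asymp$ depend only on $s$ and $d$.

**Known results:** Consider a family $\{f_\theta\}$ with Fisher information $I(\theta)$, and let $\mathcal J(\Theta)=\int_\Theta\sqrt{\det I(\theta)}\,d\theta$. Clarke and Barron (1994) proved that, for a compact set $\Theta\subset\mathbb R^d$ in the interior of the parameter space,
$$
C_n=\frac d2\log\frac{n}{2\pi e}+\log\mathcal J(\Theta)+o(1). \tag{1}
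$$
Their conditions are as follows. The parametrization is one-to-one and the log-density is twice continuously differentiable. The matrix $I$ is positive definite and equals the expected negative Hessian. A moment of order above two of the score, and the second moment of the local supremum of the Hessian, are finite and continuous in $\theta$. The corresponding expansion of $S_n$ is larger by $d/2$ (Rissanen, 1996).

For nonparametric classes of densities bounded above and below, metric entropy governs the order of $C_n$ (Yang and Barron, 1999). Chaining gives upper bounds on $S_n$ (Opper and Haussler, 1999; Cesa-Bianchi and Lugosi, 2001). For Hölder classes these bounds match $C_n$ when $s>d/2$, which settles the order of $F_n$ in that range.

### 2.2 Luckiness normalized maximum likelihood

Given functions $\psi_f$ on $\mathcal Y^n$, define
$$
q(\mathbf y)=\frac1{Z_n}\sup_{f\in\mathcal F}f(\mathbf y)e^{\psi_f(\mathbf y)},\qquad
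Z_n=\int\sup_{f\in\mathcal F}f(\mathbf y)e^{\psi_f(\mathbf y)}\,d\mathbf y .
$$
This is the luckiness normalized maximum likelihood code (Grünwald, 2007), with a luckiness that may depend on the data as in Grünwald and Mehta (2019). By construction,
$$
\log\frac{f(\mathbf y)}{q(\mathbf y)}\le\log Z_n-\psi_f(\mathbf y). \tag{2}
$$
To improve on $S_n$, we need a luckiness that barely changes $Z_n$ but has a large mean under *every* i.i.d. law.

### 2.3 Lower bounds from mixtures

Let $(P,f)$ be a random pair in which $P$ has a density. Let $m$ be the density of $\mathbb E P^n$, and suppose that $\log(f/m)(\mathbf Y)$ is integrable under the joint law. If $f\in\mathcal F$ on an event $\mathcal E$, then
$$
\Pr(\mathcal E)\,F_n\ \ge\ \mathbb E\big[1_{\mathcal E}\,\mathrm{Reg}(m;P,f)\big]+\Pr(\mathcal E)\log\Pr(\mathcal E). \tag{3}
$$
To see this, let $m_{\mathcal E}\le m$ be the density of $\mathbb E[1_{\mathcal E}P^n]$. For any code $q$, the log-sum inequality gives
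$$
\int m_{\mathcal E}\log(m/q)\ge\int m_{\mathcal E}\log(m_{\mathcal E}/q)\ge\Pr(\mathcal E)\log\Pr(\mathcal E).
$$
When $P=f$ almost surely, (3) holds with $C_n$ in place of $F_n$.

## 3 Codes for misspecified data

Under the model, sampling noise pushes the observed score away from zero, and this accounts for the gap between $S_n$ and $C_n$. An adversary can remove the noise only by changing the spread of the observations. For i.i.d. data, that change can itself be compressed. Each of our three codes makes this trade in a different way.

### 3.1 A score-based luckiness for parametric families

Let $\ell_\theta=\log f_\theta$, and define the standardized score and its normalized sum by
$$
s_\theta(y)=I(\theta)^{-1/2}\nabla\ell_\theta(y),\qquad z_\theta=n^{-1/2}\sum_{t=1}^n s_\theta(y_t).
$$
For $\eta\in(0,1)$ and $R>0$, let $A_\theta$ be the set of sequences such that
$$
\max_t\|s_\theta(y_t)\|\le n^{1/3}\quad\text{and}\quad\Big\|\frac1n\sum_t s_\theta(y_t)s_\theta(y_t)^\top-\mathrm{Id}\Big\|_{\rm op}\le\eta .
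$$
We use the code of Section 2.2 with
$$
\psi_\theta(\mathbf y)=\min\{\|z_\theta\|^2/2,\,R\}\ \text{ on }A_\theta,\qquad \psi_\theta(\mathbf y)=R\ \text{ off }A_\theta. \tag{4}
$$

### 3.2 Variance-corrected ridge codes

Consider one Gaussian coordinate, $f_\theta=\mathcal N(\theta,1)$. For $x\ge0$ the *ridge code* is $q_x=\mathcal N(0,\mathrm{Id}+\frac xn\mathbf 1\mathbf 1^\top)$. Write
$$
w=\frac{x}{1+x},\qquad\varphi(x)=\log(1+x)-w .
$$
For $x>0$, completing the square in the sample mean $\bar y$ gives
$$
2\log\frac{f_\theta(\mathbf y)}{q_x(\mathbf y)}=\log(1+x)+\frac{n\theta^2}{x}-nw\Big(\bar y-\frac\theta w\Big)^2. \tag{5}
$$
Under the model, for all $x\ge 0$,
$$
2\,\mathrm{Reg}(q_x;f_\theta,f_\theta)=\varphi(x)+\frac{n\theta^2}{1+x}. \tag{6}
$$
Dwivedi et al. (2023) study these codes with a separate penalty for each direction. Formula (6) and its minimum $\log(1+n\theta^2)$ over $x$ are in the proof of their Theorem 1. They also use the fact that the expected codelength depends on the noise only through its first two moments.

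We modify $q_x$ by reducing its variance on the subspace $\mathbf 1^\perp$ from $1$ to $(1+\frac w{n-1})^{-1}$, and call the result $\tilde q_x$. This adds
$$
\frac{w}{n-1}\sum_t(y_t-\bar y)^2-(n-1)\log\Big(1+\frac w{n-1}\Big)
$$
to the right side of (5). If $P$ has variance $V<\infty$, the first added term has mean $wV$, while the last term of (5) has mean at most $-wV$. The unknown variance cancels, and
$$
2\,\mathrm{Reg}(\tilde q_x;P,f_\theta)\le\varphi(x)+\frac{n\theta^2}{x}+\frac{w^2}{2(n-1)}. \tag{7}
$$

For a weak coordinate, with $z=\sqrt n|\theta|\ll1$, optimizing $x$ gives regret of order $z^2$ in (6), $z^{4/3}$ in (7), and $z$ in the worst case of (5). These three powers are the source of the three exponents in our results.

### 3.3 Kernel codes for densities

Let $f_0>0$ be a reference density. Let $K$ be a measurable positive semidefinite kernel with $K(y,y)\le1$, whose reproducing kernel Hilbert space $\mathbb H_K$ is separable. Put $c=1/72$ and
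$$
k(y,y')=\frac c2\Big(1-\sqrt{1-K(y,y')}\Big).
$$
The power series of $1-\sqrt{1-x}$ has nonnegative coefficients that sum to one. Hence $k$ is positive semidefinite, and
$$
|k|\le\frac c2|K|,\qquad k=\frac c4K+\frac1ck^2, \tag{8}
$$
where $k^2$ is the pointwise square. The purpose of this transform is that $\mathbb H_k$ contains the quadratic functions of its own features. The code can therefore exploit a change in their spread.

Start from $h_0=0$. In round $t$, let $\tilde h$ be $h_{t-1}$ clipped to $[-1,1]$, and predict $y_t$ with the density
$$
q_t=f_0\cdot\Big(1+\tfrac14\big(\tilde h-\textstyle\int\tilde hf_0\big)\Big).
$$
Then draw a fair sign $Z_t$. Set $X_t=y_t$ if $Z_t=1$, and draw $X_t\sim f_0$ otherwise. Update
$$
h_t=h_{t-1}+\big(Z_t-h_{t-1}(X_t)\big)\,k(X_t,\cdot). \tag{9}
$$
The *kernel code* $q_{f_0,K}(\mathbf y)$ is the average of $\prod_tq_t(y_t)$ over the internal randomness.

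The update (9) is least mean squares for telling the data apart from reference noise, in the spirit of Gutmann and Hyvärinen (2010). Betting on a learned kernel witness function is also used in sequential testing (Shekhar and Ramdas, 2024).

## 4 Main results

We treat parametric families in Section 4.1, Gaussian ellipsoids in Section 4.2, and classes of densities in Section 4.3.

### 4.1 Characterizing the regret for smooth parametric families

**Assumption A.** The set $\Theta\subset\mathbb R^d$ is compact, with nonempty interior and a boundary of measure zero. On an open set $U\supset\Theta$:

1. the densities $f_\theta$ are positive and define distinct distributions;
2. the map $\theta\mapsto\ell_\theta(y)$ is twice continuously differentiable for every $y$, and $I(\theta)\succ0$;
3. the envelope $B(y)=\sup_{\theta\in U}\big(\|\nabla\ell_\theta(y)\|+\|\nabla^2\ell_\theta(y)\|_{\rm op}\big)$ satisfies $\sup_{\theta\in U}\mathbb E_\theta B^{d+3}<\infty$.

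**Theorem 1.** *Under Assumption A,*
$$
F_n=\frac d2\log\frac{n}{2\pi e}+\log\mathcal J(\Theta)+o(1)=C_n+o(1).
$$
*This value is attained by the code with luckiness (4), where $\eta\to0$ and $R\to\infty$ slowly enough. The regret of the same code is at most $F_n+d/2+o(1)$ uniformly over all sequences.*

See Appendix A.1 for the proof. The assumption holds on compact interior parameter sets of minimal exponential families, Gaussian and Student location-scale families, and Gaussian mixtures with distinct ordered components. No concavity of the log-likelihood is needed. By the last statement, a single code attains the classical value in all three settings.

### 4.2 Characterizing the regret for Gaussian ellipsoids

**Theorem 2.** *Let $s>0$ and $\gamma=1/(2s)$. Let $\mathcal F$ consist of the densities $\mathcal N(\theta,\mathrm{Id})$ on $\mathbb R^{D}$ with $\sum_{i\le D}i^{2s}\theta_i^2\le1$, where $D=D_n$ satisfies $D_n/n^{1/(2s+1)}\to\infty$. Then $C_n\sim s\,\big((1+\gamma)n\big)^{1/(2s+1)}$, and*
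$$
\lim_{n\to\infty}\frac{F_n}{C_n}=
\begin{cases}
\big(\Gamma(2+\gamma)\,\Gamma(2-\gamma)\big)^{1/(1+\gamma)}, & s>1/4,\\[1mm]
\infty, & s\le1/4 .
\end{cases}
$$

See Appendix A.2 for the proof. The expression for $C_n$ is a water-filling calculation in the style of Pinsker (1980); the new content is the ratio. It exceeds one by strict log-convexity of $\Gamma$. It equals $(3\pi/8)^{2/3}\approx1.12$ at $s=1$ and $\sqrt2$ at $s=1/2$, and it tends to one as $s\to\infty$. Thus the equality of Feder and Polyanskiy fails at first order in their own model once the dimension is allowed to grow. The lower bound uses only Gaussian data whose mean lies outside the ellipsoid.

### 4.3 Characterizing the regret for Hölder classes

Our next result extends (7) beyond Gaussian models.

**Theorem 3.** *Let $n\ge2$. For every distribution $P$, every density $f$ with $\log(f/f_0)$ bounded, and every $g\in\mathbb H_K$,*
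$$
\mathrm{Reg}(q_{f_0,K};P,f)\le10^4\|g\|_K^2+n^2\!\iint\! K(y,y')^2f_0(y)f_0(y')\,dy\,dy'+32n\|g\|_\infty^2+2n\Big\|\log\frac f{f_0}-g\Big\|_\infty .
$$

See Appendix A.3 for the proof. If $K$ has eigenvalues $\lambda_i$ in $L^2(f_0)$, the second term is $\sum_i(n\lambda_i)^2$. For small eigenvalues this is far below the log-determinant $\sum_i\log(1+n\lambda_i)$ of worst-case bounds.

Squared eigenvalues are familiar from the variance of least mean squares (Dieuleveut and Bach, 2016; Zou et al., 2021), where they are computed under the data distribution. Here they are computed under $f_0$, and the bound does not depend on $P$ at all. The proof shows that any increase of the variance under $P$ is paid for by a gain in compression.

We now apply the theorem to smoothness classes. For a function $u$ on $[0,1]^d$, let
$$
\|u\|_{(s)}=\|u\|_\infty+\sup_Q\ \mathrm{side}(Q)^{-s}\inf_{\deg p\le\lfloor s\rfloor}\ \sup_Q|u-p|,
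$$
where $Q$ ranges over axis-parallel cubes in $[0,1]^d$ and $p$ over polynomials. This is the Hölder–Zygmund norm, which is equivalent to the Hölder norm for non-integer $s$. Let $\mathcal F_s$ be the class of densities with $\|\log f\|_{(s)}\le1$.

We also consider the minimax excess risk of a density estimator $\hat f$ based on $n$ observations,
$$
E_n=\inf_{\hat f}\ \sup_P\ \sup_{f\in\mathcal F_s}\ \mathbb E\big[P\log f-P\log\hat f\big].
$$
The estimator need not belong to $\mathcal F_s$.

**Theorem 4.** *For the class $\mathcal F_s$, with any $s>0$ and $d\ge1$, and for all large $n$,*
$$
F_n\asymp nE_n\asymp
\begin{cases}
n^{d/(2s+d)}, & s>d/4,\\
n^{2/3}\log n, & s=d/4,\\
n^{(d-2s)/(d-s)}, & s<d/4 .
\end{cases}
$$
*The lower bounds hold even if $P$ is required to have a density between $1/2$ and $3/2$. In comparison, $C_n\asymp n^{d/(2s+d)}$ and $S_n\gtrsim n^{1-s/d}$.*

See Appendix A.4 for the proof.

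**The threshold is $d/4$:** The worst-case regret is polynomially larger than the capacity as soon as $s<d/2$. By contrast, $F_n\asymp C_n$ holds if and only if $s>d/4$. The same threshold appears in the estimation of quadratic functionals (Bickel and Ritov, 1988). Our lower bound uses the second-moment method of nonparametric testing (Ingster, 1987).

**Entropy does not determine the rate:** The class $\mathcal F_s$ has sup-norm entropy of order $\varepsilon^{-p}$, with $p=d/s$. For square loss and $p>2$, Rakhlin et al. (2017) proved an excess risk bound of order $n^{-1/p}$ under such an entropy condition. They also proved a lower bound of order $n^{-1/(p-1)}$ for a particular class. The latter exponent is the one in Theorem 4 for $p>4$. The next result shows that entropy alone cannot improve on the former exponent in our setting.

**Proposition 5.** *For every $p>2$ there is a class of densities on $[0,1]$, with values in $[1/2,3/2]$ and sup-norm entropy of order $\varepsilon^{-p}$, for which $F_n\ge c_p\,n^{1-1/p}$ for all large $n$.*

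See Appendix A.5 for the proof. For every $p>2$ this is polynomially larger than the regret of $\mathcal F_s$.

## 5 Discussion

For regular parametric families, dropping the assumption that the model is correct costs $o(1)$ nats in total. For the nonparametric classes studied here it costs at most a constant factor above the smoothness threshold $d/4$, and more than any constant factor at or below it. In each case the optimal code exploits departures from the model: a distribution that would make the model hard to compete with must also be compressible in some other way.

### 5.1 Future directions

We have not characterized $F_n$ for arbitrary classes, and Proposition 5 shows that such a characterization needs more than covering numbers. The code behind Theorem 4 mixes over an exponentially large net, so a polynomial-time construction with the same rate would be useful. Our argument also uses the fact that the learner is scored on the whole observation. In conditional prediction the learner gains nothing from compressing the covariates, so the rates there may be different.

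## A Proofs

### A.1 Proof of Theorem 1

By Scheffé's lemma and the moment bound on $B$, the map $\theta\mapsto f_\theta\,h(\theta,\cdot)$ is continuous in $L^1$ whenever $h$ is continuous in $\theta$ and bounded by a multiple of $1+B^3$. In particular, we may differentiate $\int f_\theta=1$ twice under the integral. Thus the score is centered, $I(\theta)=-\mathbb E_\theta\nabla^2\ell_\theta$ is continuous, and the conditions for (1) hold. Since $F_n\ge C_n$, only the upper bounds need proof.

The function $\theta\mapsto\psi_\theta(\mathbf y)$ is lower semicontinuous, so the supremum defining the code is measurable. Let $\zeta\sim\mathcal N(0,\mathrm{Id}_d)$. We claim that for fixed $\eta$ and $R$,
$$
\liminf_n\ \inf_{P,\theta}\ \mathbb E_{P^n}\psi_\theta\ \ge\ \mathbb E\min\{(1-\eta)\|\zeta\|^2/2,\,R\}, \tag{10}
$$
$$
\limsup_n\ (2\pi/n)^{d/2}Z_n\ \le\ \mathcal J(\Theta). \tag{11}
$$
The right side of (10) tends to $d/2$ as $\eta\to0$ and $R\to\infty$. Given the claims, the bound on $F_n$ follows from (2) and a diagonal choice of $\eta$ and $R$. The bound for individual sequences follows from (2) and $\psi_\theta\ge0$.

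#### A.1.1 Proof of claim (10)

Take a sequence $(P_n,\theta_n)$ along which the limit inferior is attained. Define the truncated scores $\xi_t=s_\theta(Y_t)1\{\|s_\theta(Y_t)\|\le n^{1/3}\}$, and set
$$
\tilde z=n^{-1/2}\sum_t\xi_t,\qquad V=\mathbb E\xi_1\xi_1^\top,\qquad\hat V=\frac1n\sum_t\xi_t\xi_t^\top .
$$
On $A_\theta$ no truncation occurs, so $\psi_\theta\ge\min\{\|\tilde z\|^2/2,R\}$ everywhere.

Outside $A'=A_\theta\cap\{\|\tilde z\|^2\le2R\}$ we have $\psi_\theta=R$. If $\Pr(A')\to0$ along a subsequence, the claim follows. Assume therefore that $\Pr(A')$ is bounded away from zero. By independence,
$$
\mathbb E\|\hat V-V\|_F^2\le n^{-1/3}\operatorname{tr}V,\qquad\mathbb E\|\tilde z-\mathbb E\tilde z\|^2\le\operatorname{tr}V .
$$
By the first bound, $A'$ contains a point at which $\|\hat V-V\|_F\le o(1)\sqrt{\operatorname{tr}V}$. Hence $\|V-\mathrm{Id}\|_{\rm op}\le\eta+o(1)\sqrt{\operatorname{tr}V}$. This forces $\operatorname{tr}V=O(1)$, and so $V\succeq(1-\eta-o(1))\mathrm{Id}$. In the same way, the second bound gives $\|\mathbb E\tilde z\|=O(1)$. In particular $\mathbb E\xi_1\to0$.

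The summands of $\tilde z$ are bounded by $n^{-1/6}$. By the Lindeberg–Feller theorem, along a subsequence $\tilde z$ converges in law to $\mathcal N(\mu,V_\infty)$ for some $\mu$ and some $V_\infty\succeq(1-\eta)\mathrm{Id}$. This limit is $\sqrt{1-\eta}\,\zeta$ plus an independent vector. By Anderson's inequality, an independent shift cannot decrease the mean of $\min\{\|\cdot\|^2/2,R\}$. This proves (10).

#### A.1.2 Proof of claim (11)

Fix $\varepsilon>0$ such that the closed $\varepsilon$-neighborhood $\Theta_\varepsilon$ of $\Theta$ lies in $U$. Choose $r$ so large that, for all $z$,
$$
\int_{\|u\|\le r}e^{\langle u,z\rangle-\|u\|^2/2}\,du\ \ge\ e^{-\varepsilon}(2\pi)^{d/2}e^{\min\{\|z\|^2/2,R\}} .
$$
This is possible for $\|z\|^2\le2R$, and it extends to all $z$ because the left side is a nondecreasing function of $\|z\|$.

Let $\theta_u=\theta+(nI(\theta))^{-1/2}u$. Call a pair $(\theta,\mathbf y)$ *regular* if $\mathbf y\in A_\theta$ and
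$$
\log\frac{f_{\theta_u}(\mathbf y)}{f_\theta(\mathbf y)}\ge\langle u,z_\theta\rangle-\frac{\|u\|^2}2-\varepsilon\qquad\text{for all }\|u\|\le r .
$$
For large $n$ and every regular pair with $\theta\in\Theta$, a change of variables and the uniform continuity of $I$ give
$$
\int_{\Theta_\varepsilon}f_\vartheta(\mathbf y)\sqrt{\det I(\vartheta)}\,d\vartheta\ \ge\ e^{-3\varepsilon}(2\pi/n)^{d/2}f_\theta(\mathbf y)e^{\psi_\theta(\mathbf y)} .
$$
The left side does not depend on $\theta$, and its integral over $\mathbf y$ is $\mathcal J(\Theta_\varepsilon)$. Regular pairs therefore contribute at most $e^{3\varepsilon}(n/2\pi)^{d/2}\mathcal J(\Theta_\varepsilon)$ to $Z_n$.

To handle the other pairs, cover $\Theta$ by $O(n^{d/2})$ cubes $Q\subset\Theta_\varepsilon$ of side $n^{-1/2}$. Let $\mathcal N_Q$ be the set of $\mathbf y$ for which $(\theta,\mathbf y)$ is not regular for some $\theta\in Q\cap\Theta$. We first show that
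$$
\sup_Q\sup_{\vartheta\in Q}\ \Pr\nolimits_\vartheta(\mathcal N_Q)\to0. \tag{12}
$$
The fourth moment of $B$ gives $\max_tB(Y_t)=o_P(n^{1/3})$. By Chebyshev's inequality, the sample averages of $\nabla\ell_\vartheta\nabla\ell_\vartheta^\top$ and of $-\nabla^2\ell_\vartheta$ both equal $I(\vartheta)+o_P(1)$. These statements are uniform in $\vartheta$.

Let $\omega_\delta(y)\le2B(y)^2+2B(y)$ be the sum of the moduli of continuity of these two matrix functions on $\Theta_\varepsilon$. By Dini's theorem, $\sup_{\vartheta\in\Theta_\varepsilon}\mathbb E_\vartheta\omega_\delta\to0$ as $\delta\to0$. The two approximations therefore hold simultaneously at all parameters within $O(n^{-1/2})$ of $\vartheta$. Taylor's formula now yields (12).

Next we use a device of Ibragimov and Has'minskii (1981). Apply the Sobolev embedding of $W^{1,d+1}$ into $L^\infty$, rescaled to $Q$, to the function $\vartheta\mapsto f_\vartheta(\mathbf y)^{1/(d+1)}$. This gives
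$$
\sup_{\theta\in Q}f_\theta(\mathbf y)\le\frac{C_d}{|Q|}\int_Qf_\vartheta(\mathbf y)\Big(1+\big\|n^{-1/2}\nabla\log f_\vartheta(\mathbf y)\big\|^{d+1}\Big)d\vartheta .
$$
By the Marcinkiewicz–Zygmund inequality, the normalized score has a uniformly bounded moment of order $d+3$ under $f_\vartheta$. Hölder's inequality and (12) then give $\int_{\mathcal N_Q}\sup_{\theta\in Q}f_\theta=o(1)$, uniformly in $Q$. Since $\psi_\theta\le R$, the pairs that are not regular contribute $o(n^{d/2})$ to $Z_n$. Letting $\varepsilon\to0$ proves (11). ∎

### A.2 Proof of Theorem 2

For $a>0$, elementary calculus gives
$$
\mathcal V(a):=\min_{M>0}\frac{nM^{-2s}+aM}{2}=\frac{1+\gamma}{2}\,a\Big(\frac n{\gamma a}\Big)^{1/(2s+1)},
$$
with minimizer $M=(n/(\gamma a))^{1/(2s+1)}$. Note that $\mathcal V(a)$ is proportional to $a^{1/(1+\gamma)}$.

Since $\varphi'(x)=x/(1+x)^2$, integrating over level sets gives
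$$
a_C:=\int_0^1\varphi(t^{-2s}-1)\,dt=\int_0^\infty\frac{x\,dx}{(1+x)^{2+\gamma}}=\frac1{\gamma(1+\gamma)} .
$$
For $\gamma<2$, the same method gives
$$
a_F:=\int_0^\infty\varphi(t^{-2s})\,dt=\int_0^\infty\frac{x^{1-\gamma}\,dx}{(1+x)^2}=\Gamma(\gamma)\Gamma(2-\gamma),
$$
$$
\int_0^\infty\frac{dt}{(1+t^{2s})^2}=\int_0^\infty\frac{2x^{1-\gamma}\,dx}{(1+x)^3}=\gamma a_F .
$$
We show that $C_n\sim\mathcal V(a_C)$ and, for $s>1/4$, that $F_n\sim\mathcal V(a_F)$. Since $a_F/a_C=\Gamma(2+\gamma)\Gamma(2-\gamma)$, this gives the stated formulas. The case $s\le1/4$ is treated with the lower bound on $F_n$.

**Upper bounds:** For $C_n$, take the product over coordinates of the ridge codes with $x_i=((M/i)^{2s}-1)_+$. On the ellipsoid, $\sum_in\theta_i^2/(1+x_i)\le nM^{-2s}$. By monotonicity, $\sum_i\varphi(x_i)\le a_CM$. Thus (6) gives $C_n\le\mathcal V(a_C)$.

For $F_n$, take $x_i=(M/i)^{2s}$ and use the equal mixture of $\bigotimes_iq_{x_i}$ and $\bigotimes_i\tilde q_{x_i}$. If some coordinate has infinite second moment under $P$, then (5) shows that the first component has regret $-\infty$. Otherwise we sum (7) over the coordinates, which need not be independent. The regret of the mixture is then at most
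$$
\log2+\frac{nM^{-2s}+a_FM}{2}+\frac{\gamma a_FM}{4(n-1)} .
$$
Hence $F_n\le\mathcal V(a_F)+O(1)$.

**Lower bound on $C_n$:** Fix $\eta\in(0,1)$, and let $M=((1+\gamma)n)^{1/(2s+1)}$ and $x_i=(M/i)^{2s}-1$. Draw $\theta_i\sim\mathcal N(0,x_i/n)$ independently for $\eta M<i\le M$, set the other coordinates to zero, and let $P=f_\theta$.

The sum $\sum_ii^{2s}\theta_i^2$ has variance $O(1/M)$, and its mean tends to $(1+\gamma)\int_\eta^1(1-t^{2s})\,dt<1$. So $\theta$ lies in the ellipsoid with probability tending to one.

The mixture $m$ is the product of the corresponding ridge codes. By (6), its regret is nonnegative, with variance $O(M)$ and mean
$$
\frac12\sum_i\log(1+x_i)\sim sM\int_\eta^1\log(1/t)\,dt .
$$
Apply (3) and let $\eta\to0$. This gives $C_n\ge(1-o(1))sM=(1-o(1))\mathcal V(a_C)$.

**Lower bound on $F_n$:** Let
$$
a_\eta=\int_\eta^{1/\eta}\varphi(t^{-2s})\,dt,\qquad b_\eta=\int_\eta^{1/\eta}\frac{dt}{(1+t^{2s})^2},\qquad M=\Big(\frac{(1-\eta)n}{b_\eta}\Big)^{1/(2s+1)} .
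$$
For large $n$ we have $D\ge M/\eta$. With $x_i=(M/i)^{2s}$, draw $\mu_i\sim\mathcal N(0,x_i/n)$ independently for $\eta M<i\le M/\eta$, and set the other coordinates to zero. Let $P=\mathcal N(\mu,\mathrm{Id})$, and take as comparator $\theta_i=w_i\mu_i$, where $w_i=x_i/(1+x_i)$.

The sum $\sum_ii^{2s}\theta_i^2$ has mean $n^{-1}M^{2s}\sum_iw_i^2\to1-\eta$ and variance $O(1/M)$. So $\theta$ lies in the ellipsoid with probability tending to one. The mixture $m$ is again a product of ridge codes. Since $\theta_i/w_i=\mu_i$, formula (5) gives
$$
\mathrm{Reg}(m;P,f_\theta)=\frac12\sum_i\Big(\varphi(x_i)+\frac{n\theta_i^2}{x_i}\Big),
$$
where the sum is over the active coordinates. This quantity is nonnegative, with variance $O(M)$ and mean asymptotic to $(a_\eta+b_\eta)M/2$. By (3),
$$
\liminf_n\frac{F_n}{n^{1/(2s+1)}}\ \ge\ \frac{a_\eta+b_\eta}{2}\Big(\frac{1-\eta}{b_\eta}\Big)^{1/(2s+1)} .
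$$
Let $\eta\to0$. If $s>1/4$, then $a_\eta\to a_F$ and $b_\eta\to\gamma a_F$, and the bound matches $\mathcal V(a_F)$. If $s\le1/4$, then $b_\eta\to\infty$, and so does the bound. ∎

### A.3 Proof of Theorem 3

Under $P$, the pairs $(X_t,Z_t)$ are i.i.d., and $X_t$ has law $\nu=(P+f_0)/2$. Define
$$
G(h)=(P-f_0)h-\nu h^2=1-\mathbb E(Z-h(X))^2 .
$$
The second expression shows that clipping to $[-1,1]$ does not decrease $G$.

Let $|h|\le1$. We have $P(h-f_0h)^2\le2Ph^2+2f_0h^2=4\nu h^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that
$$
P\log\Big(1+\tfrac14(h-f_0h)\Big)\ge\tfrac14G(h).
$$
By Jensen's inequality over the internal randomness,
$$
\mathbb E\log\frac{q_{f_0,K}(\mathbf Y)}{f_0(\mathbf Y)}\ \ge\ \frac14\sum_{t=0}^{n-1}\mathbb EG(h_t)=\frac{\bar G-W}{4}, \tag{13}
$$
where $\bar h_t=\mathbb Eh_t$, and
$$
\bar G=\sum_{t<n}G(\bar h_t),\qquad W=\sum_{t<n}\mathbb E\,\nu(h_t-\bar h_t)^2 .
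$$

We work in $\mathbb H_k$, with $k_x=k(x,\cdot)$ and $\|k_x\|_k^2\le c$. Let $b=\mathbb E[Zk_X]$ and $\Sigma=\mathbb E[k_X\otimes k_X]$, so that $G(h)=2\langle b,h\rangle-\langle h,\Sigma h\rangle$. Define the operator $\mathbf M=\min\{1,n\Sigma\}$ spectrally, and the function $v(x)=\langle k_x,\mathbf Mk_x\rangle\in[0,c]$. Finally, put
$$
A=\sup_{h\in\mathbb H_k}\big\{nG(h)-\|h\|_k^2\big\}=n^2\langle b,(1+n\Sigma)^{-1}b\rangle,
$$
$$
T=n\,\nu v,\qquad N^2=n^2\iint k(y,y')^2f_0(y)f_0(y')\,dy\,dy' .
$$
We claim that
$$
\bar G\ge A/4, \tag{14}
$$
$$
W\le2T+2c(\bar G+W), \tag{15}
$$
$$
T\le4cA+4N^2. \tag{16}
$$

We first deduce the theorem. Together the claims give $(1-2c)W\le34c\bar G+8N^2$. With $c=1/72$, this implies $W\le\bar G/2+9N^2$. So the right side of (13) is at least $A/32-9N^2/4$. Taking $h=32g$ in the definition of $A$, we obtain
$$
\mathbb E\log\frac{q_{f_0,K}(\mathbf Y)}{f_0(\mathbf Y)}\ \ge\ n(P-f_0)g-32n\|g\|_\infty^2-32\|g\|_k^2-\frac94N^2 .
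$$
By (8), the kernel $k-cK/4$ is positive semidefinite, so $g\in\mathbb H_k$ and $\|g\|_k^2\le288\|g\|_K^2$. Also by (8), $9N^2/4$ is at most the second term in the theorem.

Finally, let $u=\log(f/f_0)$. Then $f_0u\le0$, being minus a Kullback–Leibler divergence, and so
$$
Pu\le(P-f_0)u\le(P-f_0)g+2\|u-g\|_\infty .
$$
Since $\mathrm{Reg}(q_{f_0,K};P,f)=nPu-\mathbb E\log(q_{f_0,K}/f_0)(\mathbf Y)$, the theorem follows.

#### A.3.1 Proof of claim (14)

Taking expectations in (9) gives $\bar h_t=\sum_{i<t}(1-\Sigma)^ib$. Consider an eigenvector of $\Sigma$ with eigenvalue $\lambda\in[0,1]$, and let $\beta$ be the corresponding coordinate of $b$. Its contributions to $G(\bar h_t)$ and to $\nu\bar h_t^2$ are, respectively,
$$
\beta^2\,\frac{1-(1-\lambda)^{2t}}{\lambda}\qquad\text{and}\qquad\beta^2\,\frac{(1-(1-\lambda)^t)^2}{\lambda},
$$
interpreted by continuity at $\lambda=0$. Comparing them gives
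$$
\nu\bar h_t^2\le G(\bar h_t). \tag{17}
$$
Since $(1-\lambda)^{2t}\le(1+2t\lambda)^{-1}$, for $t<n$ the first contribution is at least
$$
\frac{2t\beta^2}{1+2t\lambda}\ge\frac{t\beta^2}{1+n\lambda}.
$$
Summing over eigenvectors and over $t<n$ gives $\bar G\ge\frac{n-1}{2n}A\ge A/4$.

#### A.3.2 Proof of claim (15)

Let $\xi_i$ be the increment $(Z_i-h_{i-1}(X_i))k_{X_i}$ minus its conditional mean given the past. Then $h_t-\bar h_t=\sum_{i\le t}(1-\Sigma)^{t-i}\xi_i$, and the $\xi_i$ are martingale differences. Moreover, $\sum_{j<n}\lambda(1-\lambda)^{2j}\le\min\{1,n\lambda\}$ for $\lambda\in[0,1]$. Therefore
$$
W\le\sum_{i=1}^{n-1}\mathbb E\langle\xi_i,\mathbf M\xi_i\rangle\le\sum_{i=1}^{n-1}\mathbb E\big[(Z_i-h_{i-1}(X_i))^2v(X_i)\big]\le2T+2c\sum_{t<n}\mathbb E\,\nu h_t^2 .
$$
The last step uses $(Z-h)^2\le2+2h^2$ and $v\le c$. By (17), the final sum is at most $\bar G+W$.

#### A.3.3 Proof of claim (16)

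We use $v$ itself as a test function in the definition of $A$. First,
$$
\|\mathbf M\|_{\rm HS}^2\le n\operatorname{tr}(\Sigma\mathbf M)=T .
$$
Since $v(x)=\langle k_x\otimes k_x,\mathbf M\rangle_{\rm HS}$, the function $v$ belongs to the space with kernel $k^2$ and has squared norm at most $T$ there. By (8), the kernel $ck-k^2$ is positive semidefinite. Hence $v\in\mathbb H_k$ and $\|v\|_k^2\le cT$.

Next, let $\Sigma_0=\int k_x\otimes k_x\,f_0(x)\,dx$, so that $n\|\Sigma_0\|_{\rm HS}=N$. By the Cauchy–Schwarz inequality,
$$
n\,f_0v=n\operatorname{tr}(\Sigma_0\mathbf M)\le N\sqrt T .
$$
We also have $(P-f_0)v=2(\nu-f_0)v$ and $n\,\nu v^2\le cT$. Taking $h=v/(2c)$ gives
$$
A\ \ge\ \frac{T-N\sqrt T}{c}-\frac{T}{4c}-\frac T{4c}\ \ge\ \frac{T/4-N^2}{c},
$$
which is (16). ∎

### A.4 Proof of Theorem 4

Put $r=\lfloor s\rfloor$, and define
$$
\beta_j=\frac{2^{j(d-s)}}{n},\qquad e_j=n2^{-js}\beta_j^{1/3}=n^{2/3}2^{j(d-4s)/3}.
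$$
Let $j_0$ be the largest integer with $2^{j_0(2s+d)}\le n$. If $s<d$, let $J$ be the largest integer with $\beta_J\le1$. If $s\ge d$, let $J=\lceil\log_2n\rceil$. For large $n$ we have $J-j_0\asymp\log n$, and
$$
\max_{0\le j\le J}\beta_j\le1,\qquad\sum_{j=0}^J\beta_j^{1/3}\lesssim1,\qquad n2^{-Js}\lesssim1+e_J,
$$
$$
e_{j_0}\asymp e_{j_0+1}\asymp2^{j_0d}\asymp n2^{-2j_0s}\asymp n^{d/(2s+d)}.
$$
The sum $\rho_n=\sum_{j_0<j\le J}e_j$ is geometric. It is dominated by its first term if $s>d/4$ and by its last term if $s<d/4$, and it has equal terms if $s=d/4$. In each case $\rho_n$ has the order stated in the theorem. We show that $F_n\asymp nE_n\asymp\rho_n$.

#### A.4.1 Upper bounds

Let $\mathcal P_j$ be the space of piecewise polynomials of degree at most $r$ on the partition into dyadic cubes of side $2^{-j}$. If $\|u\|_{(s)}\le2$, there are $u_j\in\mathcal P_j$ with $\|u-u_j\|_\infty\lesssim2^{-js}$.

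**A coarse net:** Set $u_{-1}=0$. For $j\le j_0$, the difference $u_j-u_{j-1}$ lies in a sup-norm ball of radius $O(2^{-js})$ in a space of dimension $O(2^{jd})$. Covering this ball at radius $2^{-j_0s}2^{j-j_0}$ costs $O(2^{jd}(1+j_0-j))$ nats.

Summing over $j$ and moving the centers into the class, we get a set $\mathcal N\subset\mathcal F_s$ with $\log|\mathcal N|\lesssim2^{j_0d}$. For every $f\in\mathcal F_s$ there is $f_0\in\mathcal N$ such that $u=\log(f/f_0)$ satisfies
$$
\|u\|_\infty\lesssim2^{-j_0s},\qquad\|u\|_{(s)}\le2 .
$$

**The kernel:** For $y\in[0,1]^d$, let $y^{(j)}\in[0,1]^d$ be its rescaled position within its dyadic cube of side $2^{-j}$. Define
$$
K_j(y,y')=1\{y,y'\text{ lie in the same cube}\}\cdot\binom{r+d}{d}^{-1}\sum_{|\alpha|\le r}(y^{(j)})^\alpha(y'^{(j)})^\alpha .
$$
Then $|K_j|\le1$. By equivalence of norms on polynomials of degree at most $r$, we have $\|h\|_{K_j}^2\lesssim2^{jd}\|h\|_\infty^2$ for $h\in\mathcal P_j$.

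Let $K=\sum_{j=j_0}^J\tau_jK_j$ with $\tau_j=c_0\beta_j^{2/3}$, where the constant $c_0$ is small enough that $\sum_j\tau_j\le1$. Our code is the uniform mixture of the codes $q_{f_0,K}$ over $f_0\in\mathcal N$.

**The regret:** Apply Theorem 3 with $g=u_J=u_{j_0}+\sum_{j_0<j\le J}(u_j-u_{j-1})$. The piece at level $j$ belongs to $\mathcal P_j$ and has sup-norm $O(2^{-js})$. Hence
$$
\|g\|_K^2\lesssim\sum_{j=j_0}^J\frac{2^{j(d-2s)}}{\tau_j}\asymp\sum_{j=j_0}^Je_j .
$$
Since $f_0\le e$, and since $2^{-d\max\{j,j'\}}=2^{-jd/2}2^{-j'd/2}2^{-d|j-j'|/2}$,
$$
n^2\iint K^2f_0f_0\lesssim n^2\sum_{j,j'}\tau_j\tau_{j'}2^{-d\max\{j,j'\}}\lesssim n^2\sum_j\tau_j^22^{-jd}\asymp\sum_{j=j_0}^Je_j .
$$
The remaining terms satisfy $n\|g\|_\infty^2+\log|\mathcal N|\lesssim e_{j_0}$ and $n\|u-g\|_\infty\lesssim1+e_J$. Thus $F_n\lesssim\rho_n$.

For $E_n$, take this code with horizon $n+1$, and let $\hat f$ be the average of its $n+1$ predictive densities. Concavity of the logarithm gives $E_n\lesssim\rho_{n+1}/(n+1)$.

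#### A.4.2 Lower bounds

Take a compactly supported orthonormal wavelet of class $C^{r+1}$ (Daubechies, 1988), and form its $d$-fold tensor product. Let $\chi_{j1},\dots,\chi_{jm_j}$ be its $L^2$-normalized translates at scale $2^{-j}$ that are supported in $[0,1]^d$. These functions are orthonormal across all indices and have mean zero. For large $j$ we have $\kappa2^{jd}\le m_j\le2^{jd}$ with a constant $\kappa>0$, and $\sum_l|\chi_{jl}|\lesssim2^{jd/2}$.

Let $\sigma_{jl}$ be independent fair signs, and set $U_j=2^{-jd/2}\sum_l\sigma_{jl}\chi_{jl}$. For a small constant $a>0$, define
$$
u_\sigma=a^2\sum_{j_0<j\le J}2^{-js}U_j,\qquad f_\sigma=\frac{e^{u_\sigma}}{\int e^{u_\sigma}},\qquad p_\sigma=1+a\sum_{j_0<j\le J}\beta_j^{1/3}U_j .
$$
For small $a$, the density $p_\sigma$ takes values in $[1/2,3/2]$.

We check that $f_\sigma\in\mathcal F_s$. On a cube of side $h$, replace each term of $u_\sigma$ with $2^{-j}\ge h$ by its Taylor polynomial of degree $r$, and drop the other terms. The error is
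$$
\lesssim a^2\sum_j2^{-js}\min\{1,(2^jh)^{r+1}\}\lesssim a^2h^s .
$$
Hence $\|\log f_\sigma\|_{(s)}\lesssim a^2$, which is at most one for small $a$.

Since $\int u_\sigma=0$ and $|u_\sigma|\le1$, we have $\log\int e^{u_\sigma}\le\int u_\sigma^2$. Also, $n2^{-2js}\le e_j$ for $j>j_0$. By orthogonality,
$$
n\int p_\sigma\log f_\sigma\ \ge\ (\kappa a^3-a^4)\rho_n . \tag{18}
$$

Let $\Delta_t$ be the Kullback–Leibler divergence from the mixture $\mathbb E_\sigma p_\sigma^{\otimes t}$ to the uniform distribution. Let $\sigma'$ be an independent copy of $\sigma$. Jensen's inequality, followed by $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, gives
$$
\Delta_t\le\log\mathbb E\Big(\int p_\sigma p_{\sigma'}\Big)^t\le\frac{t^2a^4}{2}\sum_{j_0<j\le J}\beta_j^{4/3}2^{-jd}=\frac{t^2}{2n^2}\,a^4\rho_n . \tag{19}
$$
Apply (3) with $\mathcal E$ the whole space. By (18) and (19), $F_n\ge(\kappa a^3-2a^4)\rho_n$.

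For $E_n$, note that under the mixture the best possible mean log-score for predicting $Y_{t+1}$ from $Y_1,\dots,Y_t$ is $\Delta_{t+1}-\Delta_t$. This is minus a conditional entropy of an exchangeable sequence, so it is nondecreasing in $t$. Consequently $n(\Delta_{n+1}-\Delta_n)\le\Delta_{2n}$, and $nE_n\ge(\kappa a^3-3a^4)\rho_n$. Choosing $a<\kappa/6$ proves both lower bounds.

#### A.4.3 The bounds on $C_n$ and $S_n$

These arguments are standard, and we include them for completeness. With $u=\log(f/f_0)$ as in Appendix A.4.1,
$$
\mathrm{KL}(f\|f_0)=\int f\,(u+e^{-u}-1)\lesssim2^{-2j_0s}.
$$
The uniform mixture of the product densities $f_0^{\otimes n}$ over $\mathcal N$ therefore gives $C_n\lesssim n^{d/(2s+d)}$.

For the converse, take $j=j_0+1$ and $P=f=1+a2^{-js}U_j$. For small $a$ this density lies in $\mathcal F_s$, by the same Taylor argument. Its divergence from the uniform density is $\gtrsim a^22^{-2js}$. The calculation in (19) bounds the divergence of the mixture by $a^4n^22^{-j(4s+d)}\le a^4n2^{-2js}$. For small $a$, (3) gives $C_n\gtrsim n2^{-2js}$.

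Finally, take $j$ with $2^{jd}\asymp n$, and consider the densities proportional to $\exp(a^22^{-js}U_j)$. Let the $Y_t$ be uniform, and put $W_l=2^{-jd/2}\sum_t\chi_{jl}(Y_t)$. Then $\mathbb EW_l^2\asymp1$ and $\mathbb EW_l^4\lesssim1$, so $\mathbb E|W_l|\gtrsim1$. By Jensen's inequality and the choice $\sigma_{jl}=\operatorname{sign}W_l$,
$$
S_n\ge\mathbb E\sup_{f\in\mathcal F_s}\log f(\mathbf Y)\ge a^22^{-js}\sum_l\mathbb E|W_l|-a^4n2^{-2js}\gtrsim n^{1-s/d}. \qquad∎
$$

### A.5 Proof of Proposition 5

Let $r_1,r_2,\dots$ be the Rademacher functions on $[0,1]$. Put $\varepsilon_j=2^{-1-j/p}$ and $N_j=2^{2^j}$, and consider the class
$$
\{1+\varepsilon_jr_i:\ j\ge1,\ i\le N_j\}.
$$
At radius $\varepsilon$, the constant function covers all levels with $\varepsilon_j\le\varepsilon$. The members of level $j$ are $2\varepsilon_j$ apart. The sup-norm entropy is therefore of order $\varepsilon^{-p}$.

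Take $j=\lceil\log_2n\rceil$. Choose $i\le N_j$ uniformly, and let $P=1+r_i$ and $f=1+\varepsilon_jr_i$. Then $P\log f=\log(1+\varepsilon_j)$. By orthonormality, the divergence from the mixture $\mathbb EP^n$ to the uniform distribution is at most $\log(1+2^n/N_j)\le\log2$. By (3),
$$
F_n\ge n\log(1+\varepsilon_j)-\log2,
$$
which is of order $n^{1-1/p}$. ∎
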